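# BFGS CAN FAIL ON A NONDEGENERATE MINIMAX PROBLEM THAT SPACE DILATION SOLVES AT A LINEAR RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We show that the BFGS method can converge to a nonoptimal point of the maximum of two strongly convex $C^\infty$ functions of three variables, although the minimizer is nondegenerate and the active gradients are linearly independent at every other point. Such an example, with specially chosen starting data, exists for every method of the convex Broyden class and every deterministic weak Wolfe line search (with Armijo constant below 1/2) that tries the unit step first and stops at the first acceptable trial. Arbitrarily slow convergence also occurs. In two variables BFGS cannot converge to a point with independent active gradients. Shor's method with a fixed dilation coefficient converges linearly on all our examples, and locally on every finite maximum of convex $C^2$ functions with quadratic growth.*

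## 1. INTRODUCTION

We study variable metric methods for the minimax problem

$$\min_{x\in R^n} f(x),\qquad f(x)=\max_{1\le i\le m}f_i(x). \tag{1}$$

The functions $f_i$ are convex and twice continuously differentiable, and $f$ has a unique minimizer $x^*$, with value $f^*$. A gradient $\nabla f_i(x)$ is called active if $f_i(x)=f(x)$.

Shor [12] proposed dilating the space along the difference of successive gradients. Pham Trong Quat [10] combined this operation with steps of Wolfe's type. He proved convergence for strictly convex $f_i$ under the condition

$$0\notin \operatorname{aff}\partial f(x)\quad\text{whenever } x\ne x^*,\ f(x)\le f(x^0). \tag{2}$$

This condition holds if the active gradients are linearly independent away from $x^*$. So the method, which solves no auxiliary problem, cannot stall on a regular ridge of $f$.

The BFGS method uses the same step conditions with another update of the metric, and it is often regarded as the more promising of the two [4]. We ask whether the theorem of [10] holds for it.

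For $m=1$ it does, by Powell's theorem [11]. The counterexamples of Dai [2] and Mascarenhas [8] for smooth functions are nonconvex. Lewis and Overton [5] observed linear convergence on many nonsmooth problems, and special functions are analyzed in [5], [6]. Xie [13] proves local convergence when the smooth pieces are separated by a finite polyhedral partition. He also constructs failures, including planar maxima of four functions whose nonoptimal corners accumulate at the minimizer. At those corners the active gradients are linearly dependent. Examples with arbitrarily slow *linear* convergence are given in [15]. To our knowledge the case of a regular curved ridge has remained undecided, even near a nondegenerate minimizer.

Our main result, Theorem 3, gives a negative answer. It concerns the functions

$$\tfrac12|x|^2+|h(x)|,\qquad x\in R^3,$$

where $h$ is an arbitrarily small $C^\infty$ perturbation of the coordinate $x_3$. Fix a line search from the class described in Section 2, which contains that of [5]. We choose $h$ and the starting data so that the errors of BFGS, read every two or three iterations, follow a prescribed strictly decreasing sequence in $(0,1/8]$ as accurately as we wish. Thus BFGS can converge arbitrarily slowly, or to a nonoptimal point. On a single function, the latter can happen from starting points arbitrarily close to $x^*$. The same holds for the whole convex Broyden class.

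Two further results put this in context. Theorem 2 shows that BFGS cannot converge to a point with independent active gradients when $n=2$. Theorem 1 shows that space dilation converges linearly under (2) and quadratic growth, and locally under quadratic growth alone. Earlier, linear rates were obtained for space dilation on planar quadratics [1], and for bundle methods, which solve auxiliary quadratic programs, on piecewise smooth functions [14], [7].

Section 2 describes the algorithms. Section 3 contains the convergence theorems, and Section 4 the example.

## 2. ALGORITHMS

Let $0<c_1<c_2<1$. For a symmetric matrix $A$ we write $A[z]=z^TAz$. We start from a point $x^0$, an active gradient $g^0$ and a positive definite matrix $A_0$. Put $H_k=A_k^{-1}$ and $\gamma_k=H_k[g^k]$.

**Step 1:** If $g^k=0$, stop. Otherwise set $d^k=-H_kg^k$.

**Step 2:** Find $t_k\ge0$ and an active gradient $g^{k+1}$ at $x^{k+1}=x^k+t_kd^k$ such that

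$$f(x^{k+1})\le f(x^k)-c_1t_k\gamma_k, \tag{3}$$

$$(g^{k+1})^Td^k\ge-c_2\gamma_k. \tag{4}$$

**Step 3:** With $s=x^{k+1}-x^k$, $y=g^{k+1}-g^k$ and $A=A_k$, compute $A_{k+1}$ by (5) or (6), and return to Step 1.

The *space dilation method*, with a fixed $\beta\in(0,1)$, uses

$$A_{k+1}=A+(\beta^{-2}-1)\frac{yy^T}{H_k[y]}. \tag{5}$$

This is the iteration of [10], where $H_k=B_kB_k^T$, $c_1=m_2$ and $c_2=m_1$.

The *convex Broyden class* requires $t_k>0$ and uses

$$A_{k+1}=A-\frac{Ass^TA}{A[s]}+\frac{yy^T}{s^Ty}+\phi_kA[s]\,zz^T,\qquad z=\frac{y}{s^Ty}-\frac{As}{A[s]}, \tag{6}$$

with $0\le\phi_k\le1$. The choice $\phi_k=0$ is BFGS, and $\phi_k=1$ is DFP. All these updates satisfy the secant equation $H_{k+1}y=s$.

In Section 3 the steps are arbitrary subject to (3) and (4). In Section 4 they come from a line search. A trial step is *acceptable* if $f$ is differentiable at the trial point and (3), (4) hold. The *used points* are all iterates and trial points evaluated so far. A line search is *standard* if it has the following properties.

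a) Its first trial is $t=1$. Each later trial $t>0$ is a deterministic function of the starting data and of the values and derivatives of the $f_i$ at the used points.

b) It returns the first acceptable trial.

c) It terminates whenever there are $0<t'<t''$ such that (3) holds exactly for $t\le t''$, the steps in $(t',t'')$ are acceptable, and those in $(0,t')$ are not.

The parameter $\phi_k$ may be any deterministic function of the same information.

**Remark 1.** The doubling and bisection procedure of [5] is standard, since in the situation of c) its bracket always contains $(t',t'')$. Requiring strict inequalities in (3), (4) changes nothing below.

## 3. CONVERGENCE

We begin with the update (5). As in [12] and [10], we compare the growth of the determinant with the thinness of a set of subgradients. Put $q=\beta^{-1/n}$. From (4) and (5),

$$H_k[y]\ge(1-c_2)^2\gamma_k,\qquad A_k\preceq A_{k+1}\preceq\beta^{-2}A_k,\qquad \operatorname{tr}A_k\ge n(\det A_0)^{1/n}q^{2k}. \tag{7}$$

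Fix $\theta\in(0,1/4]$ such that $1+(\beta^{-2}-1)\big(28\theta/(1-c_2)\big)^2\le q$. For $w\in R^n$ and $\tau>0$ consider the two inequalities

$$f(x\pm\tau w)\le f(x)\pm\tau+\theta\tau. \tag{8}$$

**Lemma 1.** *Suppose that (8) holds at $x=x^k$ and that $f(x^k)-f(x^{k+N})\le c_1\theta\beta^N\tau$. Then the space dilation method satisfies*

$$1/\gamma_l\le16\,q^NA_k[w],\qquad k\le l\le k+N.$$

P r o o f. Let $\omega_l=A_l[w]^{1/2}$ and $\Gamma_l=\max_{k\le j<l}\gamma_j^{-1/2}$, with $\Gamma_k=0$. By (3) and (7),

$$A_l[x^l-x^k]^{1/2}\le\beta^{-N}\sum_{j=k}^{l-1}t_j\sqrt{\gamma_j}\le\theta\tau\Gamma_l .$$

The subgradient inequality at $x^l$, evaluated at $x^k\pm\tau w$, therefore gives

$$|w^Tg^l-1|\le2\theta+\theta\sqrt{\gamma_l}\,\Gamma_l. \tag{9}$$

If $\Gamma_l\le4\omega_l$, then (9) and $|w^Tg^l|\le\omega_l\sqrt{\gamma_l}$ yield $\gamma_l^{-1/2}\le4\omega_l$. Since $\omega_l$ is nondecreasing, induction shows that $\Gamma_{l+1}\le4\omega_l$ throughout.

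Now let $l<k+N$ and $y=g^{l+1}-g^l$. We have $\sqrt{\gamma_{l+1}}\le\sqrt{\gamma_l}+H_l[y]^{1/2}$. Using (9) twice and then (7), we obtain

$$|w^Ty|\le\theta\omega_l\big(20\sqrt{\gamma_l}+4\sqrt{\gamma_{l+1}}\big)\le\frac{28\theta}{1-c_2}\,\omega_lH_l[y]^{1/2}.$$

Hence $\omega_{l+1}^2\le q\omega_l^2$ by (5), and the assertion follows. ∎

We say that $f$ has *quadratic growth* if $f(x)\ge f^*+\mu|x-x^*|^2$ near $x^*$ for some $\mu>0$.

**Lemma 2.** *Let $f$ have quadratic growth, with $x^*=0$ and $f^*=0$. There are $C,\varepsilon_*>0$ and $\rho\in(0,1)$ with the following property. If $0<\varepsilon=f(x)\le\varepsilon_*$, then (8) holds with*

$$\tau=\rho\varepsilon,\qquad w=\frac{x+v}{2\varepsilon}$$

*for some $v$ with $|v|\le C\varepsilon$. Moreover, $\varepsilon\le g^Tx\le C\varepsilon$ for every active gradient $g$ at $x$.*

P r o o f. We may discard the functions that are inactive at $0$. For the others,

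$$f_i(x)=a_i^Tx+\tfrac12Q_i[x]+o(|x|^2),\qquad\nabla f_i(x)=a_i+Q_ix+o(|x|).$$

Also $|x|^2=O(\varepsilon)$. Together with convexity, this proves the last assertion.

Let $J=\{i:f_i(x)\ge-\varepsilon\}$, and let $v$ be the orthogonal projection of $x$ on the span of the $a_i$, $i\in J$. For these indices $a_i^Tx=O(\varepsilon)$. There are only finitely many sets $J$, so $|v|=O(\varepsilon)$. For $z=(x+v)/2$ it follows that

$$\nabla f_i(x)^Tz=f_i(x)+o(\varepsilon)\quad(i\in J),\qquad\nabla f_i(x)^Tz=O(|f_i(x)|)\quad(i\notin J).$$

By Taylor's formula, $f_i(x\pm\rho z)=f_i(x)\pm\rho\nabla f_i(x)^Tz+O(\rho^2\varepsilon)$. Choose $\rho$ small, and then $\varepsilon_*$ small. This value is then at most $(1\pm\rho+\theta\rho)\varepsilon$ for $i\in J$, and it is negative for $i\notin J$. ∎

**Theorem 1.** *Let $f$ have quadratic growth. There are $\varepsilon_*>0$ and $r<1$, depending only on $f,\beta,c_1,c_2$, such that the space dilation method satisfies $f(x^k)-f^*=O(r^k)$, for any $A_0$, in each of the following cases:*

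i) *$f(x^0)\le f^*+\varepsilon_*$;*

ii) *condition (2) holds.*

P r o o f. Take $x^*=0$ and $f^*=0$. We may assume that $f(x^k)>0$ for all $k$.

i) Define

$$P_k=A_k[x^k]+f(x^k)^2\operatorname{tr}A_k.$$

We have $c_1t_k\gamma_k\le f(x^k)\le(g^k)^Tx^k\le(\gamma_kA_k[x^k])^{1/2}$. Hence $P_{k+1}\le C_0P_k$ with $C_0=\beta^{-2}(1+1/c_1)^2$.

Divide the run into blocks of $N$ iterations. Call the block starting at $k$ *slow* if $f$ decreases in it by at most $c_1\theta\beta^N\rho\varepsilon$, where $\varepsilon=f(x^k)$. In a slow block $t_l\gamma_l\le\varepsilon/4\le(g^l)^Tx^l$, so

$$A_l[x^{l+1}]=A_l[x^l]-2t_l(g^l)^Tx^l+t_l^2\gamma_l\le A_l[x^l].$$

By Lemma 2,$$y^Tx^{l+1}=(g^{l+1})^Tx^{l+1}-(g^l)^Tx^l+t_l\gamma_l=O(\varepsilon),$$

and $y$ is bounded. Therefore (5) and (7) give $P_{l+1}\le P_l+O(\varepsilon^2/\gamma_l)$. The vector $w$ of Lemma 2 satisfies $\varepsilon^2A_k[w]=O(P_k)$. Lemma 1 now yields

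$$P_{k+N}\le(1+C_1Nq^N)P_k,$$

with $C_1$ independent of $N$ and of the run. Fix $N$ so large that this factor is at most $q^{3N/2}$.

Suppose that $F$ of the first $M$ blocks are not slow. By (7),

$$n(\det A_0)^{1/n}q^{2NM}f(x^{NM})^2\le C_0^{NF}q^{3NM/2}P_0.$$

If $C_0^F\le q^{M/4}$, then $f(x^{NM})=O(q^{-NM/8})$. Otherwise $F>M\ln q/(4\ln C_0)$, and we use $f(x^{NM})\le(1-c_1\theta\beta^N\rho)^Ff(x^0)$. This proves i).

ii) By i), it suffices to exclude $f_\infty=\lim f(x^k)>0$. At each point $z$ with $f(z)=f_\infty$, condition (2) provides a vector $w$ such that $g^Tw=1$ for all $g\in\partial f(z)$. Then $f'(z;\pm w)=\pm1$, so (8) holds for some $\tau$ throughout a neighbourhood of $z$.

Finitely many of these neighbourhoods contain $x^k$ for all large $k$. For each fixed $N$, Lemma 1, (5) and (7) then give

$$\operatorname{tr}A_{k+N}\le(1+C_2Nq^N)\operatorname{tr}A_k$$

for all large $k$, with $C_2$ independent of $N$. For large $N$ this contradicts (7). ∎

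For BFGS we have the following result in the plane.

**Theorem 2.** *Let $n=2$. An infinite BFGS sequence satisfying (3) and (4) cannot converge to a point where the gradients of the active functions are linearly independent.*

P r o o f. Suppose that it does. Choose $u$ whose scalar product with every active gradient at the limit is $1$. Then $u^Tg^k\to1$.

Write $A_k=g^k(g^k)^T/\gamma_k+\nu\nu^T$, where $\nu\perp s$. By (4) there is $\vartheta\in(0,1/(1-c_2)]$ such that $p=g^k+\vartheta y$ is orthogonal to $s$. These vectors $p$ are bounded, and $u^Tp\to1$. Since $n=2$, the vector $\nu$ is a multiple of $p$. Thus, for some $C$ and all large $k$,

$$|g^k|^2\le C(u^Tg^k)^2,\qquad\operatorname{tr}A_k\le CA_k[u].$$

Put $\Psi_k=2CA_k[u]-\operatorname{tr}A_k\ge\operatorname{tr}A_k$. Then

$$\Psi_{k+1}-\Psi_k\le-\frac{|g^k|^2}{\gamma_k}+\frac{2C(u^Ty)^2-|y|^2}{s^Ty}.$$

If $g^k$ and $g^{k+1}$ belong to the same $f_i$, the last term is bounded, because $|y|^2=O(s^Ty)$. Otherwise it is eventually negative, because $u^Ty\to0$ while $|y|$ stays away from zero. Consequently $\operatorname{tr}A_k=O(k)$ and $\sum_{j<k}1/\gamma_j=O(k)$.

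We finish as in [11]. We have $\det A_{j+1}\ge(1-c_2)t_j^{-1}\det A_j$. Hence the geometric means of $t_0,\dots,t_{k-1}$ and of $\gamma_0,\dots,\gamma_{k-1}$ stay away from zero. But $t_j\gamma_j\to0$ by (3), a contradiction. ∎

## 4. EXAMPLE

For a smooth function on $R^3$, let $\|\cdot\|_N$ be the largest supremum norm of its derivatives of orders $0,\dots,N$. Let $\mathcal H$ be the set of $C^\infty$ functions $h$ with $\|h-x_3\|_2<1/10$. For $h\in\mathcal H$ put

$$f_h(x)=\max\big\{\tfrac12|x|^2+h(x),\ \tfrac12|x|^2-h(x)\big\},\qquad f_h^*=\min f_h.$$

The eigenvalues of both Hessians lie in $[0.9,1.1]$, and so does $|\nabla h|$.

**Lemma 3.** *At the minimizer of $f_h$ both functions are active, their gradients are distinct, and both Lagrange multipliers lie in $[4/9,5/9]$. At every other point the active gradients are linearly independent.*

P r o o f. If $x\pm\nabla h(x)=0$, then $\pm x_3\le-0.9$. Hence $\pm h(x)<0$, and the corresponding function is inactive. So no active gradient vanishes, and $h(x^*)=0$.

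If $h(x)=0$ and the two gradients are dependent, then $x+\mu\nabla h(x)=0$ for some $\mu$. From $|x_3|\le0.1$ we get $|\mu|\le1/9$. Thus $x=x^*$, with multipliers $(1\pm\mu)/2$. ∎

By Theorem 1, space dilation minimizes every $f_h$ at a linear rate from all starting data.

**Theorem 3.** *Fix $c_1<1/2$, $c_2\in(c_1,1)$, a standard line search and a rule for $\phi_k\in[0,1]$. Let*

$$1/8\ge\Delta_0>\Delta_1>\dots>0,$$

*and let $N\ge2$ and positive numbers $\sigma,\sigma_0,\sigma_1,\dots$ be given. There are $h\in\mathcal H$ with $\|h-x_3\|_N<\sigma$, and starting data $x^0,A_0$, for which method (6) applied to $f_h$ generates an infinite sequence of points of differentiability with the following property. For some indices $k_j$ with $k_0=0$ and $k_{j+1}-k_j\in\{2,3\}$,*

$$|f_h(x^{k_j})-f_h^*-\Delta_j|\le\sigma_j, \tag{10}$$

$$|x^k-x^{k_j}|\le4\sqrt{\Delta_j-\Delta_{j+1}}\qquad(k_j\le k\le k_{j+1}). \tag{11}$$

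The idea is as follows. A very short step across the ridge $h=0$ gives $A_k$ a very large eigenvalue along the normal. Two such steps, at places with slightly different normals, make the next direction almost orthogonal to both normals. A tilt of the ridge, however small, can therefore dictate the direction. We choose the tilts during the run, in the manner of a resisting oracle [9].

We first examine one update. For matrices, $\asymp$ means two-sided comparability in the semidefinite order. We write $\hat y=y/|y|$. The eigenvalues of $A$ are $\lambda_1\le\lambda_2\le\lambda_3$, with orthonormal eigenvectors $w_1,w_2,w_3$.

**Lemma 4.** *Let $s=-tA^{-1}g$ with $t>0$, and suppose that*

$$|g^Tw_1|\ge|g|/K>0,\qquad s^Ty\ge|s||y|/K>0.$$

*Put $\lambda=|y|/|s|$ and $v_i=w_i-(w_i^Ts/w_1^Ts)w_1$ for $i=2,3$. Then $|v_i-w_i|\le K\lambda_1/\lambda_i$, and the matrix $A^+$ given by (6) satisfies*

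$$A^+\asymp\lambda\hat y\hat y^T+\lambda_2v_2v_2^T+\lambda_3v_3v_3^T. \tag{12}$$

*Its eigenvalues are comparable to $\lambda,\lambda_2,\lambda_3$, arranged in increasing order. All constants depend only on $K$.*

P r o o f. Directly, $|w_i^Ts|\le K(\lambda_1/\lambda_i)|w_1^Ts|$. This proves the first assertion. It also gives $|s|=O(|w_1^Ts|)$ and $A[s]=O(\lambda_1|s|^2)$.

For a vector $z$, let $z_0$ minimize $A[\cdot]$ on the line $z+Rs$. For $b=y$ or $b=w_1$, let $z_b$ be the point of this line that is orthogonal to $b$. Then

$$A[z_b]=A[z_0]+\Big(\frac{b^Tz_0}{b^Ts}\Big)^2A[s]\asymp A[z_0],$$

because the second term is $O(\lambda_1|z_0|^2)$. Formula (6) says that

$$A^+[z]=(1-\phi)A[z_0]+\phi A[z_y]+(y^Tz)^2/s^Ty.$$

Since $A[z_{w_1}]=\lambda_2(v_2^Tz)^2+\lambda_3(v_3^Tz)^2$, we obtain (12).

Finally, $v_2\times v_3=\pm s/w_1^Ts$. So the bounded vectors $\hat y,v_2,v_3$ have determinant at least $1/K$ in modulus. The last assertion follows from the Courant–Fischer theorem. ∎

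We use two consequences. Let $K$ be fixed, and let $(1+\lambda_1)/\lambda_2\to0$ and $\lambda_2/\lambda_3\to0$. Evaluating (12) at the eigenvectors $w_i^+$ of $A^+$ shows the following.

**(U1)** If $\lambda\asymp1$, the new eigenvalues are comparable to $1,\lambda_2,\lambda_3$, and $w_i^+=\pm w_i+o(1)$ for all $i$.

**(U2)** If $\lambda_3/\lambda\to0$, they are comparable to $\lambda_2,\lambda_3,\lambda$. Moreover, $w_3^Tw_1^+=o(1)$ and $w_3^+=\pm\hat y+O(\sqrt{\lambda_3/\lambda})$.

Now put $R_j=\sqrt{2\Delta_j}$ and $\ell_j=(R_j^2-R_{j+1}^2)^{1/2}$. Choose positive numbers $\tau_j$ with

$$\tau_0<\min(\sigma,1/10),\qquad\tau_{j+1}\le\tau_j/2,\qquad\tau_j\le\min(\sigma_j/3,\ \ell_j^2/100).$$

These sequences, together with $N,c_1,c_2$, are the *data*.

A *position* consists of a function $h$ and a finite initial part of a run on $f_h$, ending with a point $x$ and a matrix $A$. It has *type* $(j,\eta,\eta')$ if the following four conditions hold.

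**(P1)** $\|h-x_3\|_2<1/10-\tau_j$, $2f_h(x)<1$ and $0<|h(x)|\le\eta$. The function $h$ is affine, with gradient $a$, near the ball $D=\{z:|z|^2\le2f_h(x)\}$.

**(P2)** $|(w_1^Tx)^2-\ell_j^2|\le2\tau_j$ and $|(w_2^Tx)^2-R_{j+1}^2|\le\tau_{j+1}$.

**(P3)** $(1+\lambda_1)/\lambda_2\le\eta$, $\lambda_2/\lambda_3\le\eta'$ and $|w_3-\hat a|\le\eta$.

**(P4)** Every used point $z$ satisfies $|z|^2\ge|x|^2-\ell_j^2/4$. Any zero of $h$ in $D$ on the next search ray lies within $(1-c_2)\ell_j/4$ of $x$.

Note that $D$ contains every point where $f_h\le f_h(x)$.

**Lemma 5.** *There are numbers $0<\eta_j'\le\eta_j$, depending only on the data, such that every position of type $(j,\eta_j,\eta_j')$ satisfies*

$$|f_h(x)-f_h^*-\Delta_j|\le2\tau_j \tag{13}$$

*and can be continued as follows. There is a function $\tilde h$ with $\|\tilde h-h\|_{N+j}\le\tau_j/2$ that equals $h$ outside a closed ball $D'\subset D$ containing no used point. After two or three more iterations, which satisfy (11), the run on $f_{\tilde h}$ reaches a position of type $(j+1,\eta_{j+1},\eta'_{j+1})$ whose ball lies in $D'$.*

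P r o o f. *Parameters.* Put $\rho_0=\frac12\ell_j\min(c_2,1-2c_1)$. Choose a small $\varepsilon_0>0$, put $\rho_1=\varepsilon_0\ell_{j+1}/100$, and choose a small $\varepsilon_1\in(0,\varepsilon_0)$. Below, $\varepsilon_i$ needs to be small only in terms of $\rho_i$, $j$ and the data.

With these numbers fixed, consider a position of type $(j,\eta,\eta')$ with $\eta'\le\eta$, and a number $0<\zeta\le\eta/\lambda_3$. The symbol $o(1)$ denotes a quantity tending to zero with $\eta$, uniformly in the position and in $\zeta$. Constants in $\asymp$ may depend on $j$, the data and $\rho_i,\varepsilon_i$. They do not depend on $\eta,\eta',\zeta$ or the position.

By Lemma 3, the minimizer of $f_h$ is the point of $\{h=0\}\cap D$ nearest to the origin. Hence $(w_3^Tx)^2=2f_h^*+o(1)$, and (P2) gives (13).

*The first line search.* The gradient at $x$ is $g=x\pm a$, so $w_1^Tg=w_1^Tx+o(1)$. By (P2) and (P3), the unit search direction is $e=\pm w_1+o(1)$, and $a^Te=o(1)$. Put

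$$\ell=-e^Tx=|w_1^Tx|+o(1),\qquad p=x+\ell e.$$

Then $p\perp e$ and $0.98\ell_j\le\ell\le1.02\ell_j$. At the points $p+\xi e$ of $D$,

$$h=o(1),\qquad f_h=\tfrac12|p|^2+\tfrac12\xi^2+o(1),\qquad e^T\nabla f_i=\xi+o(1). \tag{14}$$

Without the error terms, the steps satisfying (3) and (4) would be those with $-c_2\ell\le\xi\le(1-2c_1)\ell$. By (P4), $f_h$ is differentiable there. It follows, using convexity, that property c) applies and that every trial with $|\xi|\le\rho_0$ is acceptable. Consequently all rejected trial points satisfy $|z|^2\ge|p|^2+\rho_0^2$. By (P4), so do all previously used points.

Run the line search on $f_h$, and let $p+\xi^*e$ be the accepted point. There are two cases, numbered $i=0,1$.

*Case 0:* $|\xi^*|\le\rho_1$. Put $x'=x$, $\tilde\xi=\xi^*$ and $\tilde x=p+\xi^*e$. Regard this last trial as not yet evaluated.

*Case 1:* $|\xi^*|>\rho_1$. Complete the iteration, and call the new iterate $x'$. By (4) and (14), $|s|\ge(1-c_2)\ell-o(1)$. Also $y-s\in\{0,\pm2a\}$, so $e^Ty=|s|+o(1)$.

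Thus (U1) applies, and the new inverse matrix is $H'=ee^T/\lambda_1'+o(1)$ with $\lambda_1'\asymp1$. The secant equation forces $\lambda_1'=1+o(1)$. By (14), the first trial of the next line search is therefore $\tilde x=p+o(1)$. Put $\tilde\xi=0$.

In either case the current iterate is $x'=p+\xi e$ with $|\xi|\ge\rho_i$, and the pending trial is $\tilde x=p+\tilde\xi e+o(1)$. All used points satisfy

$$|z|^2\ge|p|^2+\rho_i^2. \tag{15}$$

*The tilt.* Let $\bar p$ be the projection of $p$ on $a^\perp$. Then $|\bar p|^2=(w_2^Tx)^2+o(1)$ and $e^T\bar p=o(1)$. By (P2), $|\bar p|^2-R_{j+2}^2\ge\ell_{j+1}^2/2$. Since $|\bar p|\le1$, there is a unit vector $\nu\perp a$ with

$$\nu^Tp=R_{j+2},\qquad\nu^Te\ge\ell_{j+1}/2.$$

Put $\tilde a=a+\varepsilon_i\nu$ and $\kappa=\varepsilon_i\nu^Te$. In both cases $|\tilde\xi|\le\kappa/50$.

Let $\chi$ be a fixed smooth function equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[3/4,\infty)$. Define

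$$\tilde h(z)=h(z)+\chi\Big(\frac{|z|^2-|p|^2}{\rho_i^2}\Big)\big(\varepsilon_i\nu^T(z-\tilde x)+\zeta-h(\tilde x)\big).$$

Since $\zeta-h(\tilde x)=o(1)$, the required norm bound holds when $\varepsilon_i$, and then $\eta$, are small.

The change is supported in $D'=\{z:|z|^2\le|p|^2+3\rho_i^2/4\}$. By (15), the run on $f_{\tilde h}$ coincides with the old one up to the proposal of $\tilde x$. On the ball $|z|^2\le|p|^2+\rho_i^2/2$, the function $\tilde h$ is affine with gradient $\tilde a$. This ball contains $\tilde x$ in its interior, and $\tilde h(\tilde x)=\zeta$.

*The landing.* The gradient at $\tilde x$ is $\tilde g=\tilde x+\tilde a$, and

$$e^T\tilde g=\tilde\xi+\kappa+o(1). \tag{16}$$

Let $s=\tilde x-x'$, and let $g'$ be the gradient at $x'$. After division by $\xi^2$, the three numbers

$$f_{\tilde h}(\tilde x)-f_{\tilde h}(x'),\qquad s^Tg',\qquad s^T\tilde g$$

equal $-1/2$, $-1$ and $0$, up to errors $O(\varepsilon_i/\rho_i)+o(1)$. As $c_1<1/2$, the trial is accepted.

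The same estimates show that (U1) applies. The new matrix has eigenvalues comparable to $1,\lambda_2,\lambda_3$, and its eigenvectors are those of $A$ up to signs and $o(1)$.

*The short step.* By (16), the next unit search direction is $u=-e+o(1)$. Put

$$\kappa'=-\tilde a^Tu=\kappa+o(1),\qquad\vartheta=u^T\tilde x=-\tilde\xi+o(1).$$

Then $|\vartheta|\le\kappa'/10$. In the ball where $\tilde h$ is affine,

$$f_{\tilde h}(\tilde x+ru)-f_{\tilde h}(\tilde x)=\vartheta r+\tfrac12r^2+|\zeta-\kappa'r|-\zeta.$$

This expression is positive at $r=3\zeta/\kappa'$, so by convexity (3) fails from there on. For $r<\zeta/\kappa'$, condition (4) fails. Values of $r$ slightly above $\zeta/\kappa'$ are acceptable. The line search therefore terminates at a point $x^+=\tilde x+s$ with

$$\zeta/\kappa'<|s|<3\zeta/\kappa',\qquad y=s-2\tilde a,\qquad s^Ty\ge2\kappa'|s|.$$

Here $\lambda\asymp1/\zeta$, and (U2) gives

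$$\lambda_1^+\asymp\lambda_2,\qquad\lambda_2^+\asymp\lambda_3,\qquad\lambda_3^+\asymp1/\zeta,\qquad w_3^+=\tilde a/|\tilde a|+O(\sqrt{\lambda_3\zeta}). \tag{17}$$

Moreover, $a^Tw_1^+=o(1)$ and $\tilde a^Tw_1^+=o(1)$. Since $\varepsilon_i$ is fixed, also $\nu^Tw_1^+=o(1)$.

*The new position.* We have $0<|\tilde h(x^+)|<2\zeta$ and

$$2f_{\tilde h}(x^+)\le|p|^2+\tilde\xi^2+o(1)<|p|^2+\rho_i^2/2.$$

This gives (P1) for small $\zeta$, and the new ball lies in $D'$. All new iterates lie within $\ell+o(1)$ of $p$, which gives (11).

Up to signs and errors $O(\varepsilon_0)+o(1)$, with an absolute constant in the first term, we have

$$x^+=p,\qquad w_1^+=\nu\times\hat a,\qquad w_2^+=\nu.$$

To the same accuracy, $((w_2^+)^Tx^+)^2=R_{j+2}^2$ and $((w_1^+)^Tx^+)^2=|\bar p|^2-R_{j+2}^2$. Thus (P2) holds for $j+1$ if $\varepsilon_0$ is a small multiple of $\tau_{j+2}$.

The trial points of the short step lie on the line $\tilde x+Ru$, where $|z|^2\ge|\tilde x|^2-\vartheta^2$. Together with (15), this gives the first part of (P4).

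For the second part, let $g^+=x^+-\tilde a$, and let $d^+$ be the new direction. By (17), $d^+=o(1)$. The secant equation gives $y^Td^+=-s^Tg^+$, that is,

$$2\tilde a^Td^+=s^T(g^++d^+)=|s|\big(\kappa'+\vartheta+o(1)\big)\ge\kappa'|s|/2.$$

Since $-\kappa'|s|<\tilde h(x^+)<0$, the ray $x^++td^+$ meets the new ridge plane only at some $t<4$. This point is at distance $o(1)$ from $x^+$, which proves (P4).

It remains to fix the constants and verify (P3). For every $j$, choose $\eta_j$ so small that all the preceding estimates hold. This choice does not involve $\eta_{j+1}$. By (17), $(1+\lambda_1^+)/\lambda_2^+\le K_j\lambda_2/\lambda_3$, where $K_j$ depends only on $j$ and the data. Put

$$\eta_j'=\min(\eta_j,\ \eta_{j+1}/K_j).$$

This secures the first inequality of (P3) for $j+1$. Finally, for the given position, take $\zeta$ so small that (17) yields the other two inequalities and $2\zeta\le\eta_{j+1}$. ∎

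P r o o f  o f  T h e o r e m  3. Start with $h=x_3$. More generally, we may start with any $h\in\mathcal H$ that is affine near the ball $|z|^2\le2(f_h^*+\Delta_0)$, provided this ball has radius less than $1$ and $\tau_0$ is small.

Choose an orthonormal basis with $w_3=\hat a$, and eigenvalues satisfying (P3) with $\eta_0,\eta_0'$. Put

$$A_0=\sum_i\lambda_iw_iw_i^T,\qquad x^0=x^*+\ell_0w_1+R_1w_2+\zeta w_3,$$

where $x^*$ minimizes $f_h$. By Lemma 3, $x^*$ is parallel to $a$ and $|x^*|\le|a|/9$. Thus $w_3^Tg^0\ge0.8$, and the first search ray meets the ridge at a distance tending to zero with $\zeta$. For small $\zeta>0$ we have a position of type $(0,\eta_0,\eta_0')$.

Apply Lemma 5 repeatedly. The modifications are summable in every norm $\|\cdot\|_M$, so the functions converge to a member of $\mathcal H$. The total change is at most $\tau_0$ in $\|\cdot\|_N$.

The balls $D'$ are nested. Hence, near any used point, the limit function agrees with the function on which that point was evaluated. The constructed sequence is therefore the run on the limit function.

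The modifications from stage $j$ onwards change the minimum value by at most $\tau_j$, and they do not change the value at $x^{k_j}$. So (13) implies (10). ∎

The form of Theorem 3 is borrowed from the theorem on prescribed convergence curves for GMRES [3].

**Corollary.** *Fix a method (6) and a line search as in Theorem 3.*

i) *For every positive sequence $\delta_k\to0$ there are $h\in\mathcal H$ and a run on $f_h$ that converges to the minimizer, but with $f_h(x^k)-f_h^*\ge\delta_k$ for all large $k$.*

ii) *There is a single $h\in\mathcal H$ such that every neighbourhood of the minimizer of $f_h$ contains the starting point of a run that, for a suitable $A_0$, converges to a nonoptimal point.*

P r o o f. i) Choose $\Delta_j\downarrow0$ with $\Delta_j\ge2\delta_j$ for large $j$, and take $\sigma_j=\Delta_j/2$. The assertion follows from (10), monotonicity and $k_j\ge j$.

ii) Take $\Delta_j=\Delta_0(1+4^{-j})/2$ and $\sigma_j\to0$. By (11) the iterates converge, and by (10) their limit is not optimal. Let $f_\infty$ be its value. The final function $h$ is affine on the open ball $|z|^2<2f_\infty$, and this ball contains no used point.

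Since $f_\infty>f_h^*$, we can repeat the construction inside this ball with a smaller $\Delta_0$, using the general start described above. The first run is unaffected. Continue in this way, with $\Delta_0\to0$ and with the changes for the $M$-th run of norm at most $2^{-M}\sigma$ in $\|\cdot\|_{M+2}$, where $\sigma<1/10$.

All the runs persist for the limit function, which lies in $\mathcal H$. Their starting values tend to its minimum, so their starting points tend to its minimizer. None of their limits is optimal, because the next run attains smaller values. ∎

**Remark 2.** Adding $\frac12\sum_{i>3}x_i^2$ gives examples in every dimension $n>3$. For BFGS with the line search of [5], a linear change of variables turns any one of our runs into a run with $A_0=I$. The two functions remain strongly convex, but are no longer well conditioned.

**Remark 3.** The construction relies on the secant equation, which lets one short step raise an eigenvalue by an arbitrarily large factor. By (7), a fixed dilation coefficient excludes this. Our function depends on the line search, it is $C^\infty$ rather than analytic, and the starting data are special. We make no claim about semialgebraic functions or random starting data, which are the subject of the challenge posed in [5].
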